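# Coupled Learning and Optimization under Endogenous Uncertainty at the Fisher Information Rate of an Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When decisions influence uncertainty through an unknown regression model, learning and optimization have to proceed together. Existing guarantees for such schemes measure the regression noise by its variance. We show that the cost of learning is governed instead by its smoothed Fisher information $I_r$. We develop a calibrated version of the CLEO algorithm of Liu, Li and Sen. For every Lipschitz cost function, its accumulation points are directionally stationary with probability 1. For a scalar response, or independent noise coordinates, it finds a $\nu$-stationary point on a $p$-dimensional ball from $\widetilde O(p^2\nu^{-6}/I_r)$ observations, where $r=\nu^2/\sqrt p$. This holds for every compactly supported noise law, and the law need not be known. The bound is locally minimax at every such law, up to logarithms. For uniform noise it improves the known rate $p^2\nu^{-6}$ to the optimal $p^{3/2}\nu^{-4}$, and for discrete noise it gives $p\nu^{-2}$. For dependent noise coordinates, the rate given by the joint information is attained after a calibration stage, whose cost cannot always be avoided.

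## 1 Introduction

Stochastic programming (SP) usually takes the distribution of the uncertainty as a fixed input. In pricing, marketing and many other applications, that distribution responds to the decision in a way that has to be learned. We consider

$$\underset{x\in X\subseteq\mathbb R^p}{\text{minimize}}\quad f(x)\triangleq\mathbf E_{\widetilde\omega|x}[\varphi(x,\widetilde\omega)], \tag{1}$$

where the cost $\varphi$ is known and the response follows the regression model

$$\widetilde\omega=\psi(x)+\widetilde\varepsilon\in\mathbb R^m. \tag{2}$$

Both the function $\psi$ and the law $P$ of $\widetilde\varepsilon$ are unknown.

Liu, Li and Sen [15] introduced the CLEO algorithm for this problem. It couples local linear regression (LLR) with a trust region method. Their main result, Theorem 15, is almost sure convergence to directional stationarity when $\varphi$ is a smooth function plus a finite maximum of smooth convex functions. It requires on the order of $\delta^{-4}$ observations in a region of radius $\delta$ and gives no rate. Later methods reach stationarity tolerance $\nu$ with $O(p^2\nu^{-6})$ observations when gradients are Lipschitz [11, 14].

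These analyses average the noise away. Model (2) contains more information than averaging uses, because the same noise law appears at every decision. This raises a question: *how many observations does a given noise law require, and can an algorithm achieve that number without knowing the law?* Our contributions are as follows.

1. We give an algorithm whose sample complexity has the inverse smoothed Fisher information in place of the variance (Theorem 8). It assumes no density, symmetry or shape condition on $P$.

2. We obtain almost sure convergence, with a square-summable stationarity measure, for every Lipschitz cost (Theorem 9). Convexity and Clarke regularity are not needed, and all observations are taken at feasible decisions.

3. We prove matching lower bounds, up to logarithms, once $p$ is at least of order $\log^2(1/\nu)$. They hold locally around every noise law (Theorem 11). For uniform and Beta noise they hold at the law itself (Corollary 12).

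4. Learning the noise law is free, up to logarithms, when $m=1$ or the noise coordinates are independent. For every $m\ge2$, dependence can make it polynomially more expensive (Theorem 13).

For a scalar response on the unit ball, the rates are as follows, up to logarithms.

| Noise law | Variance-based rate | This paper |
|---|---|---|
| arbitrary, with compact support | $p^2\nu^{-6}$ | $p^2\nu^{-6}/I_r(P)$ |
| centered $\mathrm{Beta}(a,a)$, $0<a<2$ | $p^2\nu^{-6}$ | $p^{1+a/2}\nu^{-2-2a}$ |
| uniform | $p^2\nu^{-6}$ | $p^{3/2}\nu^{-4}$ |
| any law with an atom | $p^2\nu^{-6}$ | $p\nu^{-2}$ |

### 1.1 Problem setting

We work under the following assumptions, with known constants $L\ge1$ and $R$.

**(A1)** The function $\psi$ is differentiable on $X$, $\|\nabla\psi\|\le L$, and $\nabla\psi$ is $L$-Lipschitz.

**(A2)** An observation at an adaptively chosen $x\in X$ returns (2) with a fresh independent copy of $\widetilde\varepsilon$. The law $P$ has mean zero and support of diameter at most $R$.

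**(A3)** The cost $\varphi$ is $L$-Lipschitz on $X\times\mathbb R^m$.

**(A4)** The set $X$ is convex and compact, and $\mathcal B(x_c,D/\kappa)\subseteq X\subseteq\mathcal B(x_c,D)$.

These conditions cover the setting of [15]. Indeed, a Lipschitz cost extends to all of $X\times\mathbb R^m$, and every compact convex set satisfies (A4) in its affine hull. For a ball, $\kappa=1$.

**Example: Joint production and pricing.** The experiment in [15, Section 4.2] has one product, a logistic demand curve and uniform demand noise. Our algorithm needs $\widetilde O(\nu^{-4})$ observations for this problem, without being told the form of the curve or of the noise.

### 1.2 Literature review

**Learning with endogenous uncertainty.** The closest successor to [15] is the prox-linear method of Shen and Liu [16]. It needs $\widetilde O(\nu^{-5})$ observations for weakly convex costs when $\psi$ has three bounded derivatives. Our optimization step is also a prox-linear step, in the sense of [6, 13]. The new part is the learning step.

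**Derivative-free methods.** Hikima and Takeda [11] and Liu, Wan, Ye and Lui [14] obtain $O(p^2\nu^{-6})$ for smooth objectives without assuming (2). The latter authors also obtain $O(p^2\nu^{-9/2})$ for Lipschitz Hessians and treat Goldstein stationarity. Du, Xie and Dong [7] give a trust region method with $O(p^3\nu^{-6})$ observations. The rate $\nu^{-4}$ in [8] uses common random numbers, which (A2) does not provide. For uniform noise, our exponent is better than even the higher-smoothness exponents of [14, 16]. For noise of finite Fisher information, those results remain faster under their extra smoothness assumptions.

**Adaptive location estimation.** Adaptation to Fisher information is classical [17]. Gupta, Lee, Price and Valiant [10] developed finite-sample guarantees in terms of smoothed Fisher information; see also [9]. We borrow this quantity from them, together with the device of adding Gaussian noise to the data. Faster rates for irregular noise are studied in [5, 12]. Compton and Valiant [5] show that two-point testing rates are not attainable for general laws.

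Two features of (1) let us handle all laws. One calibration of the noise serves every iteration. Also, the current regression model predicts the next response closely enough that only a very small shift has to be estimated, as in phase unwrapping.

**Lower bounds.** Chains of hidden directions come from [2, 4]. Recent zeroth-order versions, for other oracle models, appear in [19, 20]. We arrange the directions in a binary tree. Log-Sobolev inequalities are used to bound mutual information in [1]. We need a form that allows adaptive measurements and infinite Fisher information.

## 2 The calibrated CLEO algorithm

### 2.1 Notations

Norms are Euclidean, or induced by the Euclidean norm. We write $G$ for a standard normal variable or vector and $\gamma_s$ for the density of $\mathcal N(0,s^2\mathbb I)$. The translate of a law $Q$ by $t$ is $Q_t$. Mutual information is denoted by $\mathsf I(\cdot\,;\cdot)$. The Hellinger distance is defined by $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

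**Definition 1.** For a fixed $\rho\ge1$, let

$$\mathcal G(x)\triangleq f(x)-\min_{y\in X}\Big\{f(y)+\frac\rho2\|y-x\|^2\Big\},\qquad \mathcal S(x)\triangleq\sqrt{2\rho\,\mathcal G(x)}.$$

A point $x\in X$ is *$\nu$-stationary* if $\mathcal S(x)\le\nu$.

The function $\mathcal S$ is continuous. If $\mathcal S(x)=0$, then $x$ is directionally stationary (d-stationary):

$$\liminf_{t\downarrow0}\ [f(x+t(y-x))-f(x)]/t\ge0\qquad\text{for all }y\in X.$$

If $f$ is $(\rho/2)$-weakly convex, the minimizer $\widehat x$ in Definition 1 satisfies $\rho\|x-\widehat x\|\le\sqrt2\,\mathcal S(x)$ by strong convexity. Thus $\mathcal S$ controls the Moreau envelope criterion of [6, 16].

**Definition 2.** The *$r$-smoothed Fisher information* of a law $Q$ is

$$I_r(Q)\triangleq\int\frac{\nabla q\,\nabla q^\top}{q},\qquad q=Q*\gamma_r.$$

If $Y\sim Q$, the score of $Y+rG$ is $-\mathbf E[G\mid Y+rG]/r$. Together with the Cramér–Rao inequality, this gives

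$$(\sigma^2+r^2)^{-1}\mathbb I\preceq I_r(Q)\preceq r^{-2}\mathbb I\qquad\text{whenever }\operatorname{Cov}(Q)\preceq\sigma^2\mathbb I. \tag{3}$$

Given $0<\nu\le\min\{1,D\}$ and $\alpha\in(0,1)$, we set

$$\Lambda=C_*\log\Big(2+\frac{p\kappa(1+D+R)}{\nu\alpha}\Big),\quad r=\frac{\nu^2}{\kappa\sqrt p},\quad \delta=\frac\nu\Lambda,\quad b=\frac r\Lambda,\quad \eta=\frac r{\Lambda^2}=\frac{\delta^2}{\kappa\sqrt p}. \tag{4}$$

Here $C_*$ is a sufficiently large constant depending on $L,m,\rho$. The letters $c,C$ denote positive constants that may depend on $L,m,\rho$, but not on $C_*$.

The algorithm takes any partition of the $m$ response coordinates into blocks. Let $m_0$ be the largest block size. Let $\mathcal I$ be the smallest eigenvalue of $I_r$ among the marginal laws of the blocks. Singleton blocks give $\mathcal I=\min_j I_r(P^{(j)})$, where $P^{(j)}$ is the $j$th marginal. A single block, or mutually independent blocks, give $\mathcal I=\lambda_{\min}(I_r(P))$. The algorithm does not know $\mathcal I$.

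For $x\in X$, put $\bar x=x+(\delta/D)(x_c-x)$. Then $\|\bar x-x\|\le\delta$ and $\mathcal B(\bar x,\delta/\kappa)\subseteq X$. For the initial point $x^0$, we call $\bar x^0$ the *reference decision* and write $\theta(x)=\psi(x)-\psi(\bar x^0)$.

### 2.2 Noise models

The next two procedures are applied to each block separately. Put $s=r/\sqrt2$.

*Calibration.* For $N=2,4,8,\dots$, collect $N$ responses at the reference decision. Let $\widehat q$ be their empirical law convolved with $\gamma_s$, and compute

$$\widehat h=\min_{\eta/2\le\|t\|\le2b}H(\widehat q,\widehat q_t),\qquad h_N^2=\frac{\Lambda\,(R/s+3\sqrt{\log N})^{m_0}+2m}{N}.$$

Stop as soon as $\widehat h\ge\Lambda h_N$, and set $n=\lceil2\Lambda/\widehat h^2\rceil$.

*Reading.* The input is a decision $x$ and a guess $g$ of $\theta(x)$. Collect $n$ responses at $x$. From each, subtract $g$ and add an independent copy of $sG$. Maximize the likelihood of $\widehat q_t$ for these data, with $t$ ranging over a smallest $\min\{\eta/2,s/(10\sqrt n)\}$-net of $\mathcal B(0,b)$. Repeat this $\lceil5\Lambda\rceil$ times. Return $g$ plus the coordinatewise median of the maximizers.

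A reading is reliable only when its guess is within $b$ of the truth. The regression design below maintains this condition.

### 2.3 LLR models

The regression state $(a,\vartheta,B)$ consists of an anchor $a\in X$, an estimate $\vartheta$ of $\theta(a)$, and a slope $B\in\mathbb R^{p\times m}$. A *round* with center $z$ and scale $\lambda\in(0,1]$ updates the state as follows. Let $\tau=\lambda\delta/\kappa$ and $M=\lceil p\Lambda^2\rceil$.

1. Draw $u_0,\dots,u_M$ independently and uniformly from the unit sphere. Set $a^+=z+\tau u_0$.
2. Walk from $a$ to $a^+$ in $\lceil\kappa\sqrt p\rceil$ equal steps, taking a reading after each step. The guess is the previous reading (initially $\vartheta$) plus $B^\top$ times the step. Let $\vartheta^+$ be the last reading.
3. For $1\le i\le M$, take readings $w_i^\pm$ at $z\pm\tau u_i$, with guesses $\vartheta^++\tau B^\top(\pm u_i-u_0)$.
4. Let $B^+$ minimize $\sum_{i=1}^M\|\tau (B^+)^\top u_i-(w_i^+-w_i^-)/2\|^2$.

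### 2.4 The algorithm

Let $L'=L(1+L)$ and $n_0=\lceil6L'^2p\Lambda/\delta^2\rceil$. We draw scenarios $Y_1,\dots,Y_{n_0}$ once, at the reference decision. The state at iteration $k$ defines the model

$$f_k(y)\triangleq\frac1{n_0}\sum_{i=1}^{n_0}\varphi\big(y,\ \vartheta+B^\top(y-a)+Y_i\big). \tag{5}$$

**Algorithm 1** (Calibrated CLEO). *Input:* $x^0\in X$, $\nu$, $\alpha$, and $A=\rho/6$.

1. Calibrate the noise model and draw the scenarios.
2. Starting from the state $(\bar x^0,0,0)$, perform rounds centered at $\bar x^0$ with $\lambda=2^{-j}$, for $j=\lceil\log_2(1/\delta)\rceil,\dots,1,0$.
3. For $k=0,1,2,\dots$:
   - Compute $y^k\in\operatorname{argmin}_{y\in X}\{f_k(y)+2A\|y-x^k\|^2\}$.
   - Set $d_k=f_k(x^k)-f_k(y^k)-2A\|y^k-x^k\|^2$. If $d_k<2A\delta^2$, return $x^k$.
   - Set $x^{k+1}=y^k$. Move the center from $\bar x^k$ to $\bar x^{k+1}$ in $\lceil\|x^{k+1}-x^k\|/\delta\rceil$ equal steps, performing a round with $\lambda=1$ after each step.

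As a safeguard, the algorithm returns its current iterate once it has used $e^{\Lambda/2}$ observations.

We count observations, not arithmetic operations. If $\varphi$ is weakly convex and $\rho$ is large enough relative to its modulus and to $\|B\|$, the subproblem is convex. For a general Lipschitz cost it is an explicit, possibly nonconvex, problem that requires no new data.

## 3 Convergence analysis of the calibrated CLEO algorithm

Section 3.1 establishes the accuracy of the models. Section 3.2 converts this accuracy into complexity and convergence guarantees.

### 3.1 Probabilistic accuracy of the models

Fisher information describes infinitesimal shifts. The following lemma shows that its smoothed version also controls every finite shift somewhat smaller than the smoothing radius, whatever the law. The lemma and the next two propositions are proved in the Appendix.

**Lemma 3.** There is an absolute constant $C_0$ such that, for every law $Q$, unit vector $v$, and $0<t\le s$,

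$$\sqrt{v^\top I_s(Q)v}\ \le\ \frac{C_0}{t}H(Q,Q_{tv})+\frac{C_0}{s}e^{-s^2/t^2}.$$

**Proposition 4.** With probability at least $1-C\Lambda e^{-\Lambda}$, calibration has the following properties.

(a) It uses at most $C\Lambda^{m+7}(1+R/r)^{m_0}/(r^2\mathcal I)$ observations.

(b) Each later reading uses at most $C\Lambda^6/(r^2\mathcal I)$ observations. If its guess is within $b$ of $\theta(x)$, then, with conditional probability at least $1-me^{-\Lambda}$, every coordinate of its error is at most $\eta$ in absolute value.

**Proposition 5.** There is an absolute multiple $K_0\ge L$ of $L$ with the following property. Suppose calibration has succeeded, $\mathcal B(z,\delta/\kappa)\subseteq X$, and for every $j$,

$$\|a-z\|\le2\lambda\delta,\qquad|\vartheta_j-\theta_j(a)|\le\eta,\qquad\|B_j-\nabla\psi_j(z)\|\le2K_0\delta/\lambda, \tag{6}$$

where $B_j$ is the $j$th column of $B$. Then, with conditional probability at least $1-C\kappa Me^{-\Lambda}$, the round produces

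$$\|a^+-z\|\le\lambda\delta,\qquad|\vartheta^+_j-\theta_j(a^+)|\le\eta,\qquad\|B^+_j-\nabla\psi_j(z)\|\le K_0\delta/\lambda. \tag{7}$$

Condition (6) holds in the first round because $\lambda\le\delta$ there. Conclusion (7) implies (6) at scale $2\lambda$. When $\lambda=1$, it also implies (6) at any new center within distance $\delta$. Hence (6) holds in every round up to the first failure.

**Lemma 6.** There is $\rho_0=\rho_0(L,m)\ge1$ such that the following holds for $\rho\ge\rho_0$, outside an event of probability $2e^{-\Lambda}$ determined by the scenarios. If all rounds so far satisfy (7), then for every $y\in X$,

$$\big|[f_k(y)-f_k(x^k)]-[f(y)-f(x^k)]\big|\le A\big(\delta^2+\|y-x^k\|^2\big). \tag{8}$$

*Proof.* Let $\widetilde f(y)=n_0^{-1}\sum_i\varphi(y,\theta(y)+Y_i)$. Each summand is $L'$-Lipschitz and has mean $f(y)$. For fixed $x\ne y$, Hoeffding's inequality gives

$$\mathbb P\big(|(\widetilde f-f)(y)-(\widetilde f-f)(x)|>\delta\|y-x\|\big)\le2e^{-3p\Lambda}.$$

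The set $X$ has a $\delta^2$-net with at most $(1+2D/\delta^2)^p\le e^{p\Lambda}$ points. Take a union bound over pairs in this net and use Lipschitz continuity. The increment of $\widetilde f-f$ is then at most $\delta\|y-x\|+6L'\delta^2$ for all $x,y\in X$.

The last round had center $\bar x^k$ and scale 1. By (7), $\|a-x^k\|\le2\delta$ and

$$|\vartheta_j+B_j^\top(y-a)-\theta_j(y)|\le\eta+(K_0+L)\delta\|y-a\|+\tfrac L2\|y-a\|^2.$$

Since $\eta\le\delta^2$, (A3) bounds $|f_k(y)-\widetilde f(y)|$ by a multiple of $\delta^2+\|y-x^k\|^2$. Apply this at $y$ and at $x^k$. All constants here depend only on $L$ and $m$, so (8) holds for large enough $\rho_0$. □

### 3.2 Convergence to d-stationary points

**Lemma 7.** Suppose (8) holds. If the algorithm stops because $d_k<2A\delta^2$, then $\mathcal S(x^k)\le\nu$. Otherwise,

$$f(x^k)-f(x^{k+1})\ge\max\Big\{A\big(\delta^2+\|x^{k+1}-x^k\|^2\big),\ \tfrac13\mathcal G(x^k)\Big\}. \tag{9}$$

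*Proof.* For every $y\in X$, (8) gives

$$f(x^k)-f(y)-3A\|y-x^k\|^2\le d_k+A\delta^2.$$

Since $3A=\rho/2$, we have $\mathcal G(x^k)\le d_k+A\delta^2$. If $d_k<2A\delta^2$, this yields $\mathcal S(x^k)\le\rho\delta\le\nu$. Otherwise $\mathcal G(x^k)\le3d_k/2$, and (8) at $y^k$ gives

$$f(x^k)-f(x^{k+1})\ge d_k-A\delta^2+A\|x^{k+1}-x^k\|^2\ge d_k/2+A\|x^{k+1}-x^k\|^2.\qquad\square$$

**Theorem 8.** Assume (A1)–(A4), let $\rho\ge\rho_0$, and put $\Delta=f(x^0)-\min_Xf$. With probability at least $1-\alpha$, Algorithm 1 returns a $\nu$-stationary point after at most

$$C\Lambda^{m+10}\left[(1+\Delta)\frac{\kappa^3p^2}{\nu^6\,\mathcal I}+\frac{(1+R/r)^{m_0}}{r^2\,\mathcal I}\right] \tag{10}$$

observations. The second term counts only observations at the reference decision. With singleton blocks, the total is at most

$$C\Lambda^{m+10}(1+\Delta+R)\,\frac{\kappa^3p^2}{\nu^6\,\min_jI_r(P^{(j)})}. \tag{11}$$

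*Proof.* Consider the run without the safeguard, up to the first failure of an event in Proposition 4, Proposition 5 or Lemma 6. For $t>0$ we have $\lceil t/\delta\rceil\le1+t^2/\delta^2$. Hence (9) bounds the number of rounds by

$$2+\log_2(1/\delta)+\Delta/(A\delta^2)\le C(1+\Delta)\Lambda^2\nu^{-2}.$$

A round takes at most $C\kappa p\Lambda^2$ readings. By Proposition 4(b), all rounds together cost at most

$$C(1+\Delta)\Lambda^{10}\frac{\kappa p}{\nu^2r^2\mathcal I}=C(1+\Delta)\Lambda^{10}\frac{\kappa^3p^2}{\nu^6\mathcal I}.$$

This also dominates $n_0$, because $r^2\mathcal I\le1$. Adding Proposition 4(a) gives (10). For $m_0=1$, the inequality $1+R/r\le(1+R)\kappa p\nu^{-2}$ gives (11).

We have $\Delta\le2L'D$ and, by (3), $1/\mathcal I\le R^2+r^2$. So (10) is less than $e^{\Lambda/2}$ when $C_*$ is large, and the safeguard does not intervene before a failure. Summing the conditional failure probabilities gives at most $Ce^{-\Lambda/2}\le\alpha$. If there is no failure, Lemma 7 shows that the output is $\nu$-stationary. □

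If $\operatorname{Cov}(P)\preceq\sigma^2\mathbb I$ and $\kappa$ is fixed, (3) shows that (11) is always $\widetilde O(\sigma^2p^2\nu^{-6}+p\nu^{-2})$. Adaptation therefore loses only logarithms relative to the variance-based rate.

**Theorem 9.** Under the same assumptions, run Algorithm 1 in epochs $i=1,2,\dots$ with $\nu_i=2^{-i}\min\{1,D\}$ and $\alpha_i=2^{-i}$. Start each epoch at the previous output, and list all iterates consecutively as $\{x^k\}$. With probability 1:

(a) all but finitely many epochs satisfy the conclusion of Theorem 8;

(b) $f(x^k)$ converges, and $\sum_k\big(\mathcal S(x^k)^2+\|x^{k+1}-x^k\|^2\big)<\infty$;

(c) every accumulation point satisfies $\mathcal S=0$ and is therefore d-stationary. If $\mathcal S$ has finitely many zeros, the whole sequence converges.

*Proof.* The safeguard makes every epoch finite. By the Borel–Cantelli lemma, only finitely many epochs contain a failure, which proves (a). After these epochs, every accepted step satisfies (9), and the output of epoch $i$ has $\mathcal S\le\nu_i$. Summation proves (b), since $f$ is bounded on $X$.

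Continuity of $\mathcal S$ gives the first part of (c). The second part holds because a bounded sequence with vanishing steps has a connected set of accumulation points. □

**Remark 10.** We read the convergence statement of [15, Theorem 15] as a statement about accumulation points. That theorem also asserts $\chi(x^k)\to0$, where

$$\chi(x)=-\min\{f'(x;d):x+d\in X,\ \|d\|\le1\}.$$

If $f$ is $C^1$, this follows from Theorem 9, because $\mathcal G(x)\ge t\chi(x)-o(t)$ uniformly in $x$ as $t\downarrow0$.

For nonsmooth $f$, no method can guarantee it under (A1)–(A4). Take $X=[-1,1]$, $\varphi=|\omega|$, $\widetilde\varepsilon=0$, and $\psi(x)=x+\sum_{j\ge0}G_jx^j/j!$ with independent standard normal $G_j$. Given finitely many adaptively chosen values, the value at a new point is a nondegenerate Gaussian. So almost surely no iterate is a zero of $\psi$. With positive probability, the series and its first two derivatives are bounded by $1/4$ on $X$. On that event, $\chi\ge9/16$ except at the zero. This is why we use $\mathcal S$.

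## 4 Optimality of the sample complexity

In this section $X$ is the unit ball, $L=1$, $\rho\ge1$ and $r=\nu^2/\sqrt p$. Call a budget $N$ *sufficient for $P$* if some algorithm that knows $P$ returns a $\nu$-stationary point with probability at least $1/2$ after $N$ observations. It must do so for every $\psi$ satisfying (A1) and every cost $\varphi=v^\top\omega$ with $\|v\|=1$. For a unit vector $v$ and scalar $G$, define

$$\mathcal C_r(P,v)\triangleq\mathsf I(G;\ \widetilde\varepsilon+rGv).$$

**Theorem 11.** There are absolute constants $c,C>0$ with the following property. Let $P$ have mean zero and covariance at most $\sigma^2\mathbb I$. Suppose $\nu\le c$ and $p\ge C\log^2((3+\sigma)/\nu)$.

(a) For every unit vector $v$, every budget sufficient for $P$ satisfies

$$N\ge\frac{c\,p\,\nu^{-2}}{\log^{32}(1/\nu)\ \mathcal C_r(P,v)}.$$

(b) Let $\xi$ be independent of $\widetilde\varepsilon$, with law $\mathcal N(0,r^2\mathbb I)$ conditioned on a sufficiently large centered ball. Every budget sufficient for the law of $\widetilde\varepsilon+\xi$ satisfies

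$$N\ge\frac{c\,p^2\nu^{-6}}{\log^{32}(1/\nu)\ \lambda_{\min}(I_r(P))}.$$

Part (b) is the sense in which our bound is locally minimax. An algorithm tailored to $P$ cannot improve on the first term of (10), taken with a single block, if it must tolerate perturbations of size $r$ in the noise. For $m=1$, or for independent coordinates, part (b) matches the entire cost (11). Both comparisons are up to logarithms. The hard functions $\psi$ are twice differentiable, so they also belong to the class of [15].

For common irregular laws, no perturbation is needed.

**Corollary 12.** Let $m=1$ and $\rho\ge\rho_0$. If $P$ is a centered $\mathrm{Beta}(a,a)$ law with $0<a<2$, Algorithm 1 uses $\widetilde O(p^{1+a/2}\nu^{-2-2a})$ observations. In the range of Theorem 11, this is optimal up to logarithms, even among algorithms that know $P$. If $P$ is any law in (A2) with an atom, Algorithm 1 uses $\widetilde O(p\nu^{-2})$ observations. The constants may depend on $P$.

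The last result concerns the calibration term in (10).

**Theorem 13.** Fix $m\ge2$ and $R=2\sqrt m$. Let $\nu\le c$ and $p\ge C\log^2(1/\nu)$, with constants depending on $m$. Suppose one algorithm succeeds as above with $N$ observations, without knowing $P$, for every law in (A2) with $I_r(P)\succeq(2r^2)^{-1}\mathbb I$. Then

$$N\ge\frac{c\,\min\{p^2\nu^{-6},\ p^{m/4}\nu^{-m-1}\}}{\log^{32}(1/\nu)}.$$

For these laws, the first term of (10) with a single block is $\widetilde O(p\nu^{-2})$. Taking $p$ polylogarithmic in $1/\nu$ shows that the calibration term cannot be dropped for any $m\ge2$. The three results are proved in the Appendix.

## 5 Conclusions

A coupled scheme can learn the noise law once and use it at every later decision. With a regression design that keeps each new shift small, this replaces the variance by the inverse smoothed Fisher information. The resulting rate is locally optimal, up to logarithms, for every scalar noise law of compact support. We have not determined the exact calibration cost for dependent coordinates, the best dependence on $\kappa$, or the complexity when $p$ is below order $\log^2(1/\nu)$.

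## References

[1] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[5] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[6] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29, 2019.

[7] S. Du, M. Xie and R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.

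[8] K. J. Dzahini, S. Shashaani and C. Cartis. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I. arXiv:2611.10296.

[9] S. Gupta, J. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

[10] S. Gupta, J. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

[11] Y. Hikima and A. Takeda. Zeroth-order gradient estimators for stochastic problems with decision-dependent distributions. arXiv:2510.24929.

[12] Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*, 2024.

[13] A. Lewis and S. Wright. A proximal method for composite minimization. *Mathematical Programming*, 158, 2016.

[14] C. Liu, Z. Wan, H. Ye and J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

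[15] J. Liu, G. Li and S. Sen. Coupled learning enabled stochastic programming with endogenous uncertainty. *Mathematics of Operations Research*, 47, 2022. Numbering follows the August 2020 manuscript.

[16] B. Shen and J. Liu. Learning-based surrogate method for stochastic optimization under decision-dependent uncertainty with adaptive random designs. arXiv:2505.07298.

[17] C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3, 1975.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[20] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

## 6 Appendix

### 6.1 Proofs for Section 3

**Proof of Lemma 3.** By scaling and rotation, let $s=1$ and let $v$ be the first coordinate vector. Write $I=v^\top I_1(Q)v$, and let $\gamma$ be the scalar standard normal density. Define

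$$\Pi(y)=\sum_{j\in\mathbb Z}\gamma'(y+jt),\qquad k(y)=\begin{cases}\sum_{j\ge0}\gamma'(y-jt),&y\le0,\\ -\sum_{j\ge1}\gamma'(y+jt),&y>0.\end{cases}$$

Checking the ranges $y\le0$, $0<y\le t$ and $y>t$ gives

$$\gamma'(y)=k(y)-k(y-t)+\Pi(y)\mathbf 1_{(0,t]}(y). \tag{12}$$

Poisson summation gives

$$|\Pi|\le4\pi t^{-2}\sum_{j\ge1}je^{-2\pi^2j^2/t^2}\le Ce^{-1/t^2}.$$

Also, $|\gamma'(y)|\le Ce^{-y^2/3}$ and $(|y|+jt)^2\ge y^2+j^2t^2$. Hence $|k(y)|\le Ct^{-1}e^{-y^2/3}$, and

$$\int\frac{k(y)^2+k(y-t)^2}{\gamma(y)}\,dy\le\frac C{t^2}. \tag{13}$$

Let $q=Q*\gamma_1$ and $S=\partial_1q/q$. Put $S_x(y)=\mathbf E\,S(x+(y,G'))$, where $G'$ is standard normal in the remaining coordinates. Define

$$V(x)=\int S_x(y)^2\gamma(y)\,dy,\qquad u(x)=\int S_x(y)k(y)\,dy.$$

Jensen's inequality gives $\int V\,dQ\le I$. Since $u(x+tv)=\int S_x(y)k(y-t)\,dy$, Cauchy–Schwarz and (13) give $u(x)^2+u(x+tv)^2\le CV(x)/t^2$. By (12),

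$$I=\iint S_x(y)\gamma'(y)\,dy\,Q(dx)=\int u\,d(Q-Q_{tv})+\int\!\!\int_0^tS_x(y)\Pi(y)\,dy\,Q(dx).$$

The first term on the right is at most

$$H(Q,Q_{tv})\Big(2\int u^2\,d(Q+Q_{tv})\Big)^{1/2}\le CH(Q,Q_{tv})\sqrt I/t.$$

The second is at most $Ce^{-1/t^2}\sqrt I$. Divide by $\sqrt I$. All constants are absolute. □

**Proof of Proposition 4.** Fix a block, of size $m'\le m_0$. Let $q$ be the law of its reference response convolved with $\gamma_s$, and put

$$h_*=\min_{\eta/2\le\|t\|\le2b}H(q,q_t).$$

Since $2s^2=r^2$, we have $I_s(q)\succeq\mathcal I\,\mathbb I$. For $\|t\|\le2b$, we have $s^2/\|t\|^2\ge\Lambda^2/8\ge\Lambda$. By (3) and (4), $s\sqrt{\mathcal I}\ge2C_0e^{-\Lambda}$. Lemma 3 therefore gives

$$h_*\ge\eta\sqrt{\mathcal I}/(4C_0). \tag{14}$$

*Accuracy of $\widehat q$.* For fixed $y$, the quantity $(2\pi s^2)^{m'/2}\widehat q(y)$ is an average of $N$ independent variables in $[0,1]$. The Bernoulli relative entropy between $\mu$ and $\mu'$ is at least $(\sqrt\mu-\sqrt{\mu'})^2$. By the Chernoff–Hoeffding bound, the variable

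$$W(y)=N(2\pi s^2)^{m'/2}\big(\sqrt{\widehat q(y)}-\sqrt{q(y)}\big)^2$$

satisfies $\mathbb P(W(y)\ge w)\le2e^{-w}$. Thus $\mathbf Ee^{W(y)/2}\le3$.

Enclose the support of the response in a cube of side $R$, and enlarge the cube by $s\sqrt{2\log N}$ on every side. By the inequalities of Jensen and Markov, the average of $W$ over the enlarged cube is at most $2\Lambda$, with probability at least $1-3e^{-\Lambda}$. Each of $q$ and $\widehat q$ has mass at most $m/N$ outside that cube. On this event $H(q,\widehat q)\le h_N$, and hence $|\widehat h-h_*|\le2h_N$. We assume this for all dyadic $N\le e^\Lambda$.

*Sample sizes.* Calibration stops no later than the first $N$ with $(\Lambda+2)h_N\le h_*$. By (14), this $N$ obeys the bound in (a), which is less than $e^\Lambda$. At stopping, $h_*\le\widehat h+2h_N\le2\widehat h$. Therefore

$$n\le3\Lambda/\widehat h^2\le C\Lambda^5/(r^2\mathcal I),\qquad\sqrt n\,h_N\le\sqrt{3/\Lambda}\le1/20.$$

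This proves (a) and the sample count in (b).

*Accuracy of a reading.* The transformed data have density $q_t$, where $t=\theta(x)-g$ and $\|t\|\le b$. Let $t_0$ be a nearest net point. Since $\widehat q$ is a Gaussian mixture, $H(\widehat q_t,\widehat q_{t_0})\le\|t-t_0\|/(2s)$. So the total variation distance between $n$ samples from $q_t$ and $n$ samples from $\widehat q_{t_0}$ is at most $\sqrt nH(q_t,\widehat q_{t_0})\le1/10$.

Under $\widehat q_{t_0}$, consider a net point $t'$ with $\|t'-t_0\|\ge\eta/2$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood at $t'$ is at least that at $t_0$ with probability at most $(1-\widehat h^2/2)^n\le e^{-\Lambda}$. The net has at most $(1+4\Lambda+20\sqrt n)^m\le e^\Lambda/20$ points.

Hence each maximizer is within $\eta$ of $t$ with probability at least $17/20$. By Hoeffding's inequality, more than half of the repetitions have this property, except with probability $e^{-\Lambda}$. A union bound over the blocks completes the proof. □

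**Proof of Proposition 5.** We use two standard facts about independent uniform points on the unit sphere of $\mathbb R^p$ [18, Theorems 5.1.4 and 4.6.1]. In both, $C'$ is an absolute constant.

(i) If $\Psi$ is $\ell$-Lipschitz, then $\mathbf E\exp\big(p(\Psi(u)-\mathbf E\Psi(u))^2/(C'\ell)^2\big)\le2$.

(ii) If $M\ge C'(p+\Lambda)$, then $\sum_{i=1}^Mu_iu_i^\top\succeq\frac M{2p}\mathbb I$ with probability at least $1-2e^{-\Lambda}$.

Fix a response coordinate $j$.

*The walk.* It stays in $X\cap\mathcal B(z,2\lambda\delta)$, where $\|B_j-\nabla\psi_j\|\le2(K_0+L)\delta/\lambda$. Each step has length at most $3\lambda\delta/(\kappa\sqrt p)$. If the previous reading is accurate, the next guess thus has error at most $(1+6K_0+6L)\eta$ in coordinate $j$.

*The design points.* On the unit ball, the function $u\mapsto\theta_j(z+\tau u)-\tau B_j^\top u$ has Lipschitz constant at most

$$\tau(2K_0\delta/\lambda+L\tau)\le(2K_0+L)\eta\sqrt p.$$

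This function is determined before the directions are drawn. By (i), its values at $u_0$ and at all $\pm u_i$ are within $C\eta\sqrt\Lambda$ of its mean, except with probability $2(2M+1)e^{-\Lambda}$. The guesses in step 3 then have error at most $C\eta\sqrt\Lambda$ in each coordinate.

For large $C_*$, all guesses are therefore within $b=\Lambda\eta$ of the truth. By Proposition 4, all readings are accurate, except with probability $C\kappa Me^{-\Lambda}$.

*The slope.* The remainder

$$E(u)=\tfrac12[\theta_j(z+\tau u)-\theta_j(z-\tau u)]-\tau\nabla\psi_j(z)^\top u$$

is odd, so it has mean zero. Its Lipschitz constant is at most $L\tau^2\le L\eta\sqrt p$. By (i) and Markov's inequality, $\sum_iE(u_i)^2\le2M(C'L\eta)^2$, except with probability $e^{-M}$. By (ii), the least squares solution satisfies

$$\|B_j^+-\nabla\psi_j(z)\|\le\frac{\big(\sum_i(|E(u_i)|+\eta)^2\big)^{1/2}}{\tau\sqrt{M/(2p)}}\le(2C'+2)L\,\frac{\eta\sqrt p}\tau=(2C'+2)L\,\frac\delta\lambda.$$

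Take $K_0=(2C'+2)L$. □

### 6.2 Proofs for Section 4

Auxiliary notation in this subsection is local. In Lemma 15 and the proof of Theorem 11, constants are absolute. We begin with an information bound.

**Lemma 14.** Write $\mathcal C_\tau=\mathcal C_\tau(P,v)$.

(a) The function $\tau\mapsto\mathcal C_\tau$ is nondecreasing, and $\mathcal C_\tau\le\lceil\tau^2/r^2\rceil\,\mathcal C_r$.

(b) Let $a\sim\mathcal N(0,\tau^2\mathbb I_d)$ and $Y_i=(a^\top\xi_i)v+\varepsilon_i$, with fresh noise $\varepsilon_i\sim P$. Suppose $\xi_i$ is a function of $Y_1,\dots,Y_{i-1}$ and $\|\xi_i\|\le1$. Then $\mathsf I(a;Y_1,\dots,Y_n)\le2n\,\mathcal C_\tau$.

*Proof.* If $\tau^2=\tau_1^2+\tau_2^2$, the chain rule gives

$$\mathcal C_\tau=\mathcal C_{\tau_1}+\mathsf I(G_2;\ \widetilde\varepsilon+\tau_1G_1v+\tau_2G_2v).$$

By data processing, the last term lies in $[0,\mathcal C_{\tau_2}]$. This proves (a).

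For (b), write $Y=(Y_1,\dots,Y_n)$. Let $g$ be a copy of $a$ independent of everything else, and put $a'=a+g$. Define

$$Z_i=Y_i-(a'^\top\xi_i)v=\varepsilon_i-(g^\top\xi_i)v.$$

Given $Y_{<i}$, the variable $g^\top\xi_i$ is centered Gaussian with variance at most $\tau^2$. Thus

$$\mathsf I(a;Y_i\mid a',Y_{<i})\le\mathsf I(a,a';Z_i\mid Y_{<i})=\mathsf I(g^\top\xi_i;Z_i\mid Y_{<i})\le\mathcal C_\tau.$$

Since $a'$ and $Y$ are independent given $a$, summing yields

$$\mathsf I(a;Y)=\mathsf I(a';Y)+\mathsf I(a;Y\mid a')\le\mathsf I(a';Y)+n\,\mathcal C_\tau.$$

We now use entropy decay for the Ornstein–Uhlenbeck semigroup [3, Chapter 5]. It states that replacing a random vector $U$ by $(U+g)/\sqrt2$, with $g\sim\mathcal N(0,\tau^2\mathbb I)$ independent, at least halves its relative entropy to $\mathcal N(0,\tau^2\mathbb I)$. Applied to the posterior of $a$, it gives $\mathsf I(a';Y)\le\frac12\mathsf I(a;Y)$. Also $\mathsf I(a';Y)\le\mathsf I(a';a)<\infty$, so we may rearrange. □

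**The hard functions.** Let $T=2^J$. Split $z\in\mathbb R^p$ into blocks $z_1,\dots,z_J$, each of dimension at least $d=\lfloor p/J\rfloor$. Write

$$\langle z_\ell\rangle=\sqrt{1+\|z_\ell\|^2},\qquad\zeta_\ell=z_\ell/\langle z_\ell\rangle,\qquad R_\ell=2^{\ell/2},\qquad w(u)=u_+^2/(1+u_+).$$

Let $\Theta_\ell$ be the distribution function whose density is proportional to $w(s)w(R_\ell-s)$. It is $C^2$, vanishes for $s\le0$, and equals $1/2$ at $R_\ell/2$. The normalizing constant is of order $R_\ell^3$. So, with $u=\min\{s,R_\ell-s\}_+$,

$$c\,w(u)\le2^\ell\Theta_\ell'(s)\le Cw(u),\qquad2^\ell|\Theta_\ell''(s)|\le C,\qquad2^\ell\min\{\Theta_\ell(s),1-\Theta_\ell(s)\}\le Cu^3. \tag{15}$$

Consider a complete binary tree with leaves $0,\dots,T-1$ from left to right. Give the label $t$ to the lowest common ancestor of leaves $t-1$ and $t$. Its height $\ell\in\{1,\dots,J\}$ is its *level*. Node $t$ carries a vector $a_t$ in the first $d$ coordinates of block $\ell$. Put

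$$\beta_t=a_t^\top\zeta_\ell,\qquad s_t=a_t^\top z_\ell-\langle z_\ell\rangle/4.$$

A random path from the root turns right at node $t$ with probability $\Theta_\ell(s_t)$. Let $\pi_i(z)$ be the probability that it ends at leaf $i$. Let $o_i$ be the sum of $B(\ell+1)2^\ell$ over the levels of the right turns leading to leaf $i$. Here $B=C_2J^2$ for a large absolute constant $C_2$. With $\beta_T=0$, define

$$F(z)=\sum_{\ell=1}^JU_\ell(z_\ell)-\sum_{i=0}^{T-1}\pi_i(z)\big(o_i+\beta_{i+1}(z)\big),\qquad U_\ell=\langle z_\ell\rangle+\int_0^{\langle z_\ell\rangle-12R_\ell}w(u)\,du.$$

**Lemma 15.** Suppose $1\le\|a_t\|\le2$ for all $t$. For $K=CJ^5\ge18$:

(a) $\|\nabla^2F\|\le K$ and $\|\nabla F(z)\|\le\|z\|+K\sqrt T$;

(b) $\nabla F(z)^\top z\ge\|z\|$ whenever $\|z\|\ge2K\sqrt T$;

(c) $\|\nabla F(z)\|\ge1/20$ whenever $\beta_{T-1}(z)\le1/4$.

*Proof.* Let $W=F-\sum_\ell U_\ell$, and let $m_t$ be the probability of visiting node $t$. The $m_t$ sum to 1 on each level. Let $D_t$ be the conditional mean of $o_i+\beta_{i+1}$ after a right turn at $t$, minus its conditional mean after a left turn. We have $\sum_{k=1}^{\ell-1}(k+1)2^k=(\ell-1)2^\ell$ and $|\beta_i|\le2$. Hence

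$$B2^\ell\le D_t\le3BJ2^\ell.$$

Put $A_t=D_t\Theta_\ell'(s_t)\ge0$. The gradient in block $\ell$ is

$$\nabla_\ell F=\nabla U_\ell-\sum_{t\text{ of level }\ell}\big(m_tA_t\nabla s_t+\pi_{t-1}\nabla\beta_t\big). \tag{16}$$

Here $\nabla s_t=a_t-\zeta_\ell/4$, and $\nabla\beta_t=(a_t-\beta_t\zeta_\ell)/\langle z_\ell\rangle$ has norm at most 2. Moreover, $\pi_{t-1}\le m_t$ and $A_t\le CBJR_\ell$.

*Parts (a) and (b).* These bounds give $\|\nabla W\|\le CBJ\sqrt T$. We have $|s_t|\le3\langle z_\ell\rangle$ and $\|\nabla^2s_t\|\le1/\langle z_\ell\rangle$. By (15), a turning probability of level $\ell$ therefore has gradient $O(2^{-\ell/2})$ and Hessian $O(2^{-\ell})$.

The function $W$ is affine in each turning probability, with partial derivative $-m_tD_t$. Its Hessian consists of three kinds of terms.

- Second derivatives of a single turning probability contribute $O(BJ)$ per level.
- For levels $\ell>\ell'$, the absolute mixed partial derivatives sum to at most $6BJ2^{\ell'}$. They contribute $O(BJ)$ per pair of levels.
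- Terms that differentiate some $\beta_i$ contribute $O(1)$, because $\sum_i\|\nabla\pi_i\|\le C$ and the first two derivatives of $\beta_i$ are bounded.

Thus $\|\nabla^2W\|\le CBJ^3$. Direct differentiation gives

$$\|\nabla^2U_\ell\|\le2,\qquad\|\nabla U_\ell\|\le\|z_\ell\|,\qquad\nabla U_\ell^\top z_\ell\ge\|z_\ell\|^2-12R_\ell\|z_\ell\|,$$

where the last inequality uses $w(u)\ge u-1$. This proves (a). It also gives $\nabla F^\top z\ge\|z\|^2-(17+K)\sqrt T\|z\|$, which proves (b).

*Part (c).* We first consider a node with $\beta\le1/3$, and drop subscripts. Put $h=a-\zeta$, so that $\|h\|\le3$. We claim

$$\nabla s^\top h\ge\tfrac12,\qquad\nabla U^\top h\le\zeta^\top h\le\tfrac13,\qquad(\zeta-\nabla\beta)^\top h\le-\tfrac29. \tag{17}$$

The first inequality follows from $\nabla s^\top h=\|a\|^2-5\beta/4+\|\zeta\|^2/4$. For the second, $\nabla U=(1+w(\langle z\rangle-12R))\zeta$, and $\zeta^\top h=\beta-\|\zeta\|^2$ is negative whenever that value of $w$ is positive. For the third, put $y=1/\langle z\rangle\in(0,1]$. The left side equals

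$$\beta-1+y^2-y\big(\|a\|^2-\beta^2-\beta y^2\big).$$

If $0\le\beta\le1/3$, this is at most $-1+2\beta+\beta^2\le-2/9$. If $\beta<0$, it is at most $-1+y^2-y^3<-2/9$, because $\|a\|^2-\beta^2\ge y^2$.

Now suppose $\beta_{T-1}\le1/4$ and $\|\nabla F\|<1/20$. Follow the path from the root that turns right exactly when $s_t>R_\ell/2$. For its node $t$ at level $\ell$, put $u_\ell=\min\{s_t,R_\ell-s_t\}_+$. We show by downward induction that $u_\ell\le C_1B^{-1/2}$, for an absolute constant $C_1$ that does not depend on $C_2$.

Assume this above level $\ell$. Then (15) gives $1-m_t\le CC_1^32^{-\ell}B^{-3/2}$. By (16), the vector

$$E_\ell=\nabla U_\ell-A_t\nabla s_t-\pi_{t-1}\nabla\beta_t$$

satisfies

$$\|\nabla_\ell F-E_\ell\|\le C(1-m_t)BJR_\ell\le CC_1^3JB^{-1/2}\le10^{-3} \tag{18}$$

when $C_2$ is large. In particular, $\|E_\ell\|\le1/10$. We deduce that $A_t\le15$:

- If $\beta_t\le1/3$, then (17) gives $-3/10\le E_\ell^\top h\le1/3-A_t/2+6$.
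- If $\beta_t>1/3$ and $A_t>0$, then $\langle z_\ell\rangle/12<s_t<R_\ell$. So $\|\nabla U_\ell\|\le1$, and $3A_t/4\le1/10+1+2$.

By (15), $cBw(u_\ell)\le A_t\le15$. For large $C_2$ this forces $u_\ell\le1$, and then $u_\ell^2\le30/(cB)$. The induction closes with $C_1=\sqrt{30/c}$.

Since $s_{T-1}\le0$, the path ends at a leaf $i<T-1$. It turns left at node $t=i+1$. Thus $s_t\le u_\ell\le1/12$, and so $\beta_t\le1/3$. By (15), we also have $\pi_i\ge1-10^{-3}$. Now (17) and (18) give

$$\nabla_\ell F^\top h\le-2/9+9\cdot10^{-3}<-1/5.$$

Hence $\|\nabla F\|>1/15$, a contradiction. □

**Proof of Theorem 11.**

*Step 1: scaling.* Let $J$ be the largest integer with $320K^2\sqrt T\le1/\nu$. For small $\nu$, we have $T\ge8$. Set

$$\Gamma=4K\sqrt T,\qquad\lambda=\frac1{2K\Gamma^2},\qquad\psi(x)=\lambda F(\Gamma x)\,v,\qquad\varphi=v^\top\omega.$$

Then

$$J\le C\log(1/\nu),\qquad T\ge c\,\nu^{-2}K^{-4},\qquad\nu^2\le\lambda\le CK\nu^2. \tag{19}$$

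Suppose all $\|a_t\|\in[1,2]$. Lemma 15(a) shows that (A1) holds with $L=1$.

Suppose also that $\beta_{T-1}(\Gamma x)\le1/4$. Then some unit direction, feasible for a length $1/2$, has directional derivative at most $-g_0$, where $g_0=\lambda\Gamma/20\ge2\nu$. For $\|x\|\le1/2$ this follows from Lemma 15(c). For $\|x\|>1/2$ it follows from Lemma 15(b), using the direction $-x/\|x\|$. A step of length $g_0/(1+\rho)$ gives $\mathcal G(x)\ge g_0^2/(2+2\rho)$. Hence

$$\beta_{T-1}(\Gamma x)\le1/4\quad\Longrightarrow\quad\mathcal S(x)>\nu. \tag{20}$$

*Step 2: a simulated experiment.* Draw the $a_t$ independently from $\mathcal N(0,(2/d)\mathbb I_d)$. All their norms lie in $[1,2]$, except with probability $2Te^{-cd}$. For fixed $z$, we have $\mathbb P(\beta_t(z)>1/4)\le e^{-d/64}$. Put

$$\tau^2=2\lambda^2/d\ge r^2,\qquad n=1+\lfloor d/(4096\,\mathcal C_\tau)\rfloor.$$

Gaussian noise minimizes the information carried by a Gaussian input at a given noise variance. So $\mathcal C_\tau\ge\frac12\log(1+r^2/\sigma^2)$, and $n$ is polynomially bounded in $p$, $\sigma$ and $1/\nu$. The hypothesis on $p$ therefore makes $d$ at least a large constant times $\log(nT)$.

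Let $F^{(t)}$ be obtained from $F$ by setting the turning probabilities of all nodes $t'\ge t$ to zero. Reaching a leaf $i\ge1$ requires a right turn at node $i$. So only leaves $i<t$ contribute, and

$$F^{(t)}(z)=\Phi_t(z)-a_t^\top\xi_t(z),\qquad\|\xi_t(z)\|\le1, \tag{21}$$

where $\Phi_t$ and $\xi_t$ depend only on $a_1,\dots,a_{t-1}$. Also, $F^{(t)}(z)=F(z)$ if $\beta_{t'}(z)\le1/4$ for all $t'\ge t$.

Treat the algorithm's output as query $N+1$, and repeat that query afterwards. Simulate the responses in phases $t=1,\dots,T-2$, using $F^{(t)}$ in place of $F$ during phase $t$. A phase normally ends after $n$ answers. If a query $x$ with $\beta_t(\Gamma x)>1/4$ arrives first, call the phase *short* and pass the query, unanswered, to the next phase.

The queries answered in phases before $t'$ are independent of $a_{t'}$, and there are at most $nT$ of them. So, except with probability $nT^2e^{-d/64}$, every simulated answer is the true answer and every answered query has $\beta_{T-1}\le1/4$. This exception and the one for the norms have total probability at most $1/100$.

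*Step 3: most phases are not short.* Condition on the algorithm's random seed, on $a_1,\dots,a_{t-1}$, and on the history before phase $t$. The vector $a_t$ still has its prior law. Consider $n$ queries answered using $F^{(t)}$, with no early stopping. They are determined by the first $n-1$ answers, denoted $Y$. By (21) and Lemma 14(b), $\mathsf I(a_t;Y)\le d/2048$.

The phase is short exactly when one of these queries has $\beta_t>1/4$. If $a_t$ and $Y$ were independent, this would have probability at most $ne^{-d/64}\le e^{-d/128}$. Data processing for relative entropy, applied to this event, gives

$$\mathbb P(\text{phase }t\text{ is short})\le\frac{\mathsf I(a_t;Y)+\log2}{d/128}\le\frac18.$$

By Markov's inequality, with probability at least $3/4$ at most half of the phases are short. The simulation then answers at least $n(T-2)/2\ge nT/4+1$ queries.

If $N<nT/4$, the output is among these queries, and (20) applies to it. Averaging over the vectors $a_t$ gives an admissible $\psi$ on which the algorithm fails with probability at least $2/3$. Finally, Lemma 14(a) and (19) give $\mathcal C_\tau\le CK^2J\,\mathcal C_r$. Thus

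$$\frac{nT}4\ge\frac{c\,dT}{\mathcal C_\tau}\ge\frac{c\,p\,\nu^{-2}}{J^{32}\,\mathcal C_r},$$

which proves (a).

*Step 4: the local bound.* Let $Z$ have a Gaussian-smoothed law of finite variance, and write $I(Z)$ for its Fisher information matrix. De Bruijn's identity states that

$$\mathsf I(G;Z+\tau Gv)=\frac12\int_0^{\tau^2}v^\top I(Z+\sqrt u\,Gv)\,v\ du. \tag{22}$$

Convolution does not increase Fisher information. Hence $\mathcal C_r(P*\gamma_r,v)\le\frac12r^2\,v^\top I_r(P)v$. Apply Steps 1–3 to $P*\gamma_r$, with $v$ an eigenvector for the smallest eigenvalue of $I_r(P)$. Every algorithm with a budget below the bound in (b) then fails with probability at least $2/3$ on some instance.

Conditioning the Gaussian perturbation on a sufficiently large ball changes the law of such a run by at most $1/10$ in total variation. The failure probability remains above $1/2$. □

**Proof of Corollary 12.** Let $q=P*\gamma_r$. For every $y$, Cauchy–Schwarz gives

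$$q(y)^2=\Big(\int_{-\infty}^yq'\Big)^2\le I_r(P)\int_{-\infty}^yq.$$

At an atom of mass $\mu$, this gives $I_r(P)\ge\mu^2/(2\pi r^2)$. At the left endpoint $y$ of the support, the Gaussian tail bound gives $\int_{-\infty}^yq\le Crq(y)$. Therefore

$$I_r(P)\ge cq(y)/r\ge c\,r^{-2}P([y,y+r]).$$

For the Beta law this is at least $cr^{a-2}$. Theorem 8 now gives both upper bounds.

For the lower bound, let $g$ be the Beta density. Then

$$q'(y)=\frac12\int[g(y-u)-g(y+u)]\,\gamma_r'(u)\,du.$$

Factor the bracket as a difference of squares and apply Cauchy–Schwarz. Integration in $y$ gives

$$I_r(P)\le r^{-2}\,\mathbf E\big[G^2H^2(P,P_{2rG})\big].$$

At distance $x$ from the nearer endpoint, $g=O(x^{a-1})$ and $(\sqrt g)'=O(x^{(a-3)/2})$. Splitting the Hellinger integral at distance $2|t|$ from the endpoints gives $H^2(P,P_t)\le C|t|^a$. Thus $I_r(P)\le Cr^{a-2}$ for all $r>0$.

Apply (22) to $P*\gamma_u$ and let $u\downarrow0$. Lower semicontinuity of mutual information gives

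$$\mathcal C_r(P,1)\le\int_0^rs\,I_s(P)\,ds\le Cr^a.$$

Theorem 11(a) gives the order $p\nu^{-2}r^{-a}=p^{1+a/2}\nu^{-2-2a}$, up to logarithms. □

**Proof of Theorem 13.** Let $Q$ have density $\prod_j\cos^2(\pi y_j/2)$ on $[-1,1]^m$. Its Fisher information is finite. So (22) and the limiting argument just used give $\mathcal C_\tau(Q,v)\le C\tau^2$.

Draw $M=\lfloor c_1r^{-m}\rfloor$ independent points from $Q$, and let $P$ be uniform on these atoms. Its mean can be moved into $\psi$ as a constant. This changes neither the observations nor the stationarity measure.

We first check the condition on $I_r(P)$. Estimate $G$ from $Z=\widetilde\varepsilon+rG$ by subtracting the atom nearest to $Z$ and dividing by $r$. The estimate has norm at most $\|G\|$. It is exact unless another atom lies within $r\|G\|$ of $Z$, which has probability at most $CMr^m\|G\|^m$ given $G$. Averaged over the atoms, the mean squared error is therefore at most $Cc_1$.

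For small $c_1$, the mean squared error given the atoms is at most $1/2$ with probability at least $0.99$. On that event,

$$r^2I_r(P)=\mathbb I-\mathbf E\operatorname{Cov}(G\mid Z)\succeq\tfrac12\mathbb I.$$

Now repeat Steps 1–3 of the proof of Theorem 11, with the atoms drawn independently of the vectors $a_t$, and with

$$n=\min\Big\{1+\big\lfloor d/(4096\,\mathcal C_\tau(Q,v))\big\rfloor,\ \big\lfloor\sqrt{M/(100T)}\big\rfloor\Big\}.$$

We have $n\ge1$ for small $\nu$, because $m\ge2$. Generate each noise value by drawing a uniform atom index. At the start of a phase, the next $n$ indices are distinct and previously unused, except with probability $n^2T/M\le1/100$. In that case the corresponding noise values are fresh independent samples from $Q$, and Step 3 applies. Each phase is therefore short with probability at most $1/8+1/100$.

If $N<nT/4$, then with probability at least

$$1-2\Big(\frac18+\frac1{100}\Big)-\frac2{100}>\frac23$$

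the pair $(\psi,P)$ is admissible and the algorithm fails. Hence $N\ge nT/4\ge c\min\{dT/\tau^2,\sqrt{MT}\}$. Substituting (19) and $r=\nu^2/\sqrt p$ proves the theorem. □
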